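# Counting Two Row Mixed Integer Cuts: Plane Partitions and Alternating Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey showed that an extreme two row inequality coming from a type 3 triangle or a quadrilateral has more than one minimal lifting. We ask how many extreme inequalities are obtained by lifting the integer variables indexed by a finite group.

To each type 3 triangle with rational vertices and a rational interior point we attach a sequence of finite groups $G_q$, such that every finite subgroup of the torus lies in one of them. The extreme fill-in functions of $G_q$ correspond to the self-complementary plane partitions in a box that avoid three explicit patterns. We prove that the patterns exclude a fraction that is exponentially small in $q$. The number of extreme fill-in functions is therefore asymptotic to the square of MacMahon's product, and we determine the triangles for which it equals that square.

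For a rational quadrilateral with an extreme inequality, and with the fractional point at the crossing of the diagonals, we identify the minimal liftings on $G_q$ with an explicit subpolytope of the alternating sign matrix polytope. We determine when it is the whole polytope. In that case the extreme liftings are counted by the alternating sign matrices.

## 1 Introduction

The continuous coefficients of the Gomory mixed integer cut determine its integer coefficients. For cuts from two rows this can fail, and one must then choose among several liftings. The aim of this paper is to count the choices.

The continuous part of a two row cut is well understood. By work of Andersen et al. [2], Borozan and Cornuéjols [8] and Cornuéjols and Margot [10], the nondegenerate extreme inequalities come from splits, triangles and quadrilaterals. Dey and Wolsey [12] lifted integer variables into these inequalities with the fill-in procedure of Gomory and Johnson [15, 20]. They found that the lifting is unique except for quadrilaterals and for *type 3 triangles*, which have non-integral vertices and one integer point inside each side. For a type 3 triangle they located a hexagon on which the coefficients are undetermined. Under an additional hypothesis they constructed one extreme lifting, and for one triangle they exhibited two.

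Much of the later work concerns the conditions for uniqueness; see Basu et al. [4], Basu, Cornuéjols and Köppe [5] and Averkov and Basu [3]. Closest to our subject, Basu, Dey and Paat [6] study when a single coefficient determines the whole lifting, and prove that this happens for certain type 3 triangles. If the continuous coefficients are not prescribed, extreme functions with three gradients are known to be plentiful; see Cornuéjols and Molinaro [11] and Lebair and Basu [22]. For small one row problems, extreme inequalities have been enumerated by computer [16, 21]. We know of no earlier count of the extreme liftings of a given cut when they are not unique.

Our count for triangles rests on three facts.

1. The pieces of an extreme fill-in function form a centrally symmetric lozenge tiling of the hexagon of [12], that is, a self-complementary plane partition.
2. Subadditivity reduces to three forbidden patterns. These cannot occur if the triangle is *balanced* in the sense of Definition 4.
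3. Even if the triangle is far from balanced, a random tiling of a fine grid almost never contains the patterns.

The third fact is the main point. It says that subadditivity, usually the hardest condition to meet, holds here for almost every candidate.

Section 2 introduces the groups $G_q$. Section 3 establishes the first two facts and gives the exact count for balanced triangles (Theorem 8). Section 4 proves the asymptotic count for all rational type 3 triangles (Theorem 12). Section 5 treats quadrilaterals with the fractional point at the crossing of the diagonals (Theorem 14). Examples follow in Section 6 and open questions in Section 7. A concentration estimate is proved in the Appendix.

## 2 Preliminaries

We recall the group problem, choose coordinates adapted to the polygon, and locate the undetermined coefficients.

### 2.1 Minimal liftings and fill-in functions

Let $I^2=\mathbb R^2/\mathbb Z^2$, $f\in\mathbb Q^2\setminus\mathbb Z^2$ and $r=-f$. The symbol $\equiv$ denotes congruence modulo $\mathbb Z^2$. A function on a subgroup of $I^2$ is identified with a periodic function on the preimage of that subgroup in $\mathbb R^2$.

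For a subgroup $G$ containing the class of $r$, the problem $MI(G)$ consists of the finitely supported $x:G\to\mathbb Z_+$ and $y:\mathbb R^2\to\mathbb R_+$ with
$$\sum_u u\,x(u)+\sum_w w\,y(w)\equiv r .$$
A pair $(V,\pi)$ of nonnegative functions with $V(0)=0$ is *valid* if $\sum V(u)x(u)+\sum\pi(w)y(w)\ge1$ on $MI(G)$. A valid pair is *minimal* if no other valid pair lies below it, and *extreme* if it is not the midpoint of two distinct valid pairs. Extreme pairs are minimal [20].

Throughout, $P$ is a maximal lattice-free polygon with rational vertices and $f$ in its interior, and $\pi$ is the gauge of $P-f$. We consider two cases.

1. $P$ is a type 3 triangle. Its only integer points are one inside each side, so they form an affine basis of $\mathbb Z^2$.
2. $P$ is a quadrilateral and $f$ is the intersection of its diagonals. There is one integer point inside each side, and these four points form a parallelogram of area one [12, Proposition 53]. We assume that they do not divide the successive sides in ratios of the form $h,1/h,h,1/h$.

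In both cases $\pi$ is extreme for the problem without integer variables. For quadrilaterals, the assumption on the ratios is exactly the condition for this; see [10] and [12, Theorem 54 and Appendix 1].

Let $\mathcal M(G)$ be the set of *minimal liftings*, the functions $V$ for which $(V,\pi)$ is minimal for $MI(G)$. The following description is standard.

**Lemma 1** *A function $V$ belongs to $\mathcal M(G)$ if and only if $V(0)=0$ and, for all $u,v,w$ representing elements of $G$,*
$$V(v)\le V(u)+\pi(v-u),\tag{1}$$
$$V(u)+V(r-u)=1,\tag{2}$$
$$V(u)+V(v)+V(w)\ge1\quad\text{if } u+v+w\equiv r.\tag{3}$$
*The pair $(V,\pi)$ is extreme if and only if $V$ is an extreme point of $\mathcal M(G)$.*

**Proof.** Given (2), condition (3) is subadditivity. If the conditions hold, $V$ is bounded and subadditive, hence nonnegative. Validity follows from subadditivity, (1) and $V(r)=1$. Minimality follows from (2) and the minimality of $\pi$.

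Conversely, a minimal pair is subadditive and satisfies (1); see [20] or [12, Theorem 39]. Validity gives $V(u)+V(r-u)=1+\delta$ with $\delta\ge0$. Suppose that $\delta>0$ and, say, $V(u)>0$. Replace $V(u)$ by $V(u)/(1+\delta)$. Solutions with $x(u)=0$ or $V(u)x(u)\ge1+\delta$ still satisfy the inequality. For any other solution, the left side was at least $1+\delta$ and drops by at most $\delta$. This contradicts minimality.

Finally, if a minimal pair $(V,\pi)$ is the midpoint of two valid pairs, both are minimal. Both have continuous part $\pi$, because $\pi$ is extreme. □

**Definition 2 ([20], [12])** *Let $G$ be finite, let $(V,\pi)$ be valid, and let $V$ be subadditive. The fill-in function is*
$$\phi^{G,V}(u)=\min\{V(v)+\pi(u-v): v\in\mathbb R^2\text{ represents an element of }G\}.$$
*It is an extreme fill-in function of $G$ if $(\phi^{G,V},\pi)$ is extreme for $MI(I^2)$.*

A fill-in function is subadditive and satisfies (1) on $I^2$. It is also the fill-in function of its own restriction to any finite group containing $G$.

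### 2.2 The groups $G_q$

**Notation:** Indices are cyclic, and $q>0$ is a parameter.

1. The vertices of $P$ are $f+d^i$. The integer point between $f+d^i$ and $f+d^{i+1}$ is $z^i$.
2. For a triangle, $\theta_1,\theta_2,\theta_3$ are the barycentric coordinates of $f$. For a quadrilateral, the $\theta_i$ are given by $\theta_id^i+\theta_{i+2}d^{i+2}=0$ and $\theta_i+\theta_{i+2}=1$.
3. $g^i=\theta_id^i/q$, so that $\pi(g^i)=\theta_i/q$. Any two consecutive $g^i$ form a basis of the same lattice $L$.
4. $D_i=(g^i,\theta_i/q)\in\mathbb R^3$ and $\omega=(0,0,1/q)$. Thus $\omega=D_1+D_2+D_3$ for a triangle, and $\omega=D_1+D_3=D_2+D_4$ for a quadrilateral.
5. The numbers $\alpha_i,\beta_i$ are defined by
$$Z^i:=(z^i-f,1)=(\alpha_i+\beta_i)D_i+\beta_{i+1}D_{i+1}.\tag{4}$$

The $\alpha_i$ and $\beta_i$ are proportional to $q$. Both $\beta_i$ and $\alpha_i+\beta_i$ are positive, and reversing the order of the vertices interchanges them.

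**Lemma 3** *The vertices can be ordered so that all $\alpha_i>0$. For a quadrilateral, the $\alpha_i$ have a common value $n$.*

**Proof.** For a triangle, the integer point $z^1+z^2-z^3$ lies outside $P$. Its barycentric coordinates are $(\theta_1\alpha_1,\ \theta_2(\alpha_2+2\beta_2),\ -\theta_3\alpha_3)/q$, and the second is positive. Hence $\alpha_1\ge0$ implies $\alpha_3>0$. By cyclic symmetry, the $\alpha_i$ are all positive or all negative.

For a quadrilateral, $Z^1+Z^3=Z^2+Z^4$ gives $\alpha_1D_1+\alpha_3D_3=\alpha_2D_2+\alpha_4D_4$, so the $\alpha_i$ are equal. If they vanished, we would have $\theta_i\beta_i+\theta_{i+1}\beta_{i+1}=q$ for all $i$, which is the excluded pattern of ratios. □

We fix such an order.

**Definition 4** *The polygon $P$ is balanced if $\alpha_i\le\beta_i$ for all $i$. The parameter $q$ is admissible if all $\alpha_i,\beta_i$ are integers and, when $P$ is a triangle, all $\alpha_i$ are even. For admissible $q$ we set $G_q=L/\mathbb Z^2$.*

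Each vertex of $P$ has a weight in the convex combinations that give the two neighboring integer points. The polygon is balanced when these two weights always differ by a factor of at most two. This does not depend on $q$ or $f$.

The admissible values are the positive integer multiples of one number. For these values $L$ contains every $z^i-f$, so it contains $\mathbb Z^2$ and $r$. Every finite subgroup of $I^2$ lies in some $G_q$. From now on $q$ is admissible.

### 2.3 The undetermined region

Put
$$S_i=[0,\alpha_i+\beta_i]g^i+[0,\beta_{i+1}]g^{i+1},$$
$$Q_i=\beta_ig^i+[0,\alpha_{i-1}]g^{i-1}+[0,\alpha_i]g^i-[0,\alpha_{i+1}]g^{i+1},$$
where the last term of $Q_i$ is omitted for a quadrilateral. The following relations come from (4).

- For a triangle, $Q_i=Q_{i+1}+z^{i-1}-z^{i+1}$ and $Q_2=(z^1+z^2-z^3-f)-Q_2$. The $Q_i$ are translates of the hexagon of [12].
- For a quadrilateral, $Q_{i+2}=Q_i+z^{i+1}-z^i$ and $Q_1=(z^1-f)-Q_2$.

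The next lemma is essentially Proposition 23 and Lemma 50 of [12], with the latter extended to quadrilaterals.

**Lemma 5** *The integer translates of the $S_i$ and $Q_i$ cover $\mathbb R^2$, and each edge of a $Q_i$ lies in an integer translate of some $S_j$. If $V$ satisfies (1), (2) and $V(0)=0$, then $V=\pi$ on each $S_i$.*

**Proof.** The two edges of $Q_i$ at its vertex $\beta_ig^i$ have $S_{i-1}$ and $S_i$ on their other sides. By the relations above, this accounts for all edges of the $Q_i$. An edge of $S_i$ at the origin has $S_{i-1}$, $S_{i+1}$ or $Q_i$ on its other side along its whole length. The reflection $u\mapsto z^i-f-u$ preserves $S_i$ and the family of translates, and so handles the other two edges of $S_i$. The union of the translates is thus a closed set with discrete boundary and nonempty interior. Hence it is $\mathbb R^2$.

For $u\in S_i$, condition (1) gives
$$1=V(r)\le V(u)+\pi(z^i-f-u)\le\pi(u)+\pi(z^i-f-u)=1.\qquad\square$$

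## 3 $P$ is a type 3 triangle

In this section we translate extreme fill-in functions into plane partitions. Let $\Gamma$ be the lattice with basis $D_1,D_2,D_3$. It projects onto $L$ with kernel $\mathbb Z\omega$, and it contains $(v,\pi(v))$ for all $v\in L$.

Call a function $V$ on $G_q$ *stepped* if $V(0)=0$, it satisfies (1) and (2), and its graph over $L$ lies in $\Gamma$.

**Proposition 6** *Restriction to $G_q$ is a bijection from the extreme fill-in functions of $G_q$ onto the stepped functions that satisfy (3).*

**Proof.** The lines through points of $L$ in the directions $g^i$ cut the plane into triangular cells, which are permuted by $u\mapsto r-u$. For $v\in L$, the function $\pi(\cdot-v)$ is affine on each cell.

Let $\phi$ be an extreme fill-in function. It is concave on each cell, and by (2) it is also convex there. So on each cell it equals one function $\pi(\cdot-v)$ plus a constant. Since $\phi(0)=0$, its graph over $L$ lies in $\Gamma$. Its restriction is therefore stepped, satisfies (3), and determines $\phi$.

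Conversely, let $V$ be stepped and satisfy (3). The boundary of a cell is a directed cycle with steps $g^1,g^2,g^3$ in some order. The slacks of (1) along these steps are nonnegative multiples of $1/q$ with sum $1/q$, so two of them vanish. The linear interpolation $\tilde V$ of $V$ thus equals $V(v)+\pi(\cdot-v)$ on the cell, for one of its vertices $v$. This gives $\tilde V\ge\phi^{G_q,V}$.

All gradients of $\tilde V$ are gradients of $\pi$, so $\tilde V$ satisfies (1). This gives the reverse inequality. Hence $\tilde V$ is the fill-in function, and in particular it is subadditive. It satisfies (2) by interpolation, so it belongs to $\mathcal M(I^2)$.

Suppose $\tilde V$ is the midpoint of $\phi_1,\phi_2\in\mathcal M(I^2)$. Every inequality (1) that is tight for $\tilde V$ is tight for $\phi_1$. So $\phi_1-\tilde V$ is constant on each cell, and hence zero. □

We now use coordinates in the basis $D_1,D_2,D_3$, so that $\Gamma=\mathbb Z^3$ and $\omega=(1,1,1)$. The relations $\le$ and $<$ between vectors are meant in every coordinate. An *up-set* of an ordered set is a subset that contains every element above any of its members. We have
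$$Z^1=(\alpha_1+\beta_1,\beta_2,0),\qquad Z^2=(0,\alpha_2+\beta_2,\beta_3),\qquad Z^3=(\beta_1,0,\alpha_3+\beta_3).$$
The differences of these vectors generate the lattice $\Lambda\subset\Gamma$ of integer translations of the plane. Lattices of this form are familiar from Herzog's work on semigroups with three generators [17].

**Notation:**

1. $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ and $B=\{x\in\mathbb Z^3:0\le x<\alpha\}$.
2. $p=(0,\beta_2,-\alpha_3)$ and $\rho=2p+\alpha-\omega=Z^1+Z^2-Z^3-\omega$.
3. $\Gamma^+=\mathbb Z^3_++\Lambda$ and $\Gamma^-=\rho-\Gamma^+$.
4. For $m\in\mathbb Z^3$, $|m|=m_1+m_2+m_3$ and $\eta(m)_i=m_i\alpha_i+(1-m_{i+1})\beta_i$.

If $|m|=1$ then $\eta(m)=\sum m_iZ^i$. Moreover $\eta(m+e_3)=\eta(m)-p$ for all $m$. Therefore
$$\rho+\omega+\Lambda-jp=\{\eta(m):|m|=j+1\}\qquad(j\ge0).\tag{5}$$
If $\eta(m)_i>0$ and $m_i\le0$, then $m_{i+1}\le0$. Going around the cycle, we get
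$$\eta(m)>0\ \text{ and }\ |m|\ge1\quad\Longrightarrow\quad m\ge(1,1,1).\tag{6}$$

**Proposition 7** *The lattice $\Gamma$ is the disjoint union of $\Gamma^+$, $\Gamma^-$ and the boxes $p+B+\lambda$ with $\lambda\in\Lambda$. Points of different boxes are incomparable.*

**Proof.** By (5) and (6), the inequality $jp\le\rho+\lambda$ has no solution $\lambda\in\Lambda$ for $j=0,1$. For $j=2$ its only solution is $\lambda=0$.

The case $j=0$ gives $\Gamma^+\cap\Gamma^-=\emptyset$. The case $j=1$ shows that $p+B$ misses $\Gamma^-$. Since $X\mapsto\rho-X$ preserves $p+B$, the box also misses $\Gamma^+$. If $X\le Y+\lambda$ with $X,Y\in p+B$, then $2p\le X+(\rho-Y)\le\rho+\lambda$, so $\lambda=0$.

It remains to cover the fiber of $\Gamma$ over each $v\in L$. By Lemma 5 there are two cases modulo $\mathbb Z^2$.

1. Suppose $v\in S_i$. Then $X=(v,\pi(v))$ satisfies $0\le X\le Z^i$. So $X\in\Gamma^+$ and $X-\omega\in\Gamma^-$, and the fiber is covered.
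2. Suppose $v$ is interior to $Q_2$, which is the projection of the real box $p+[0,\alpha]$. Rounding down an interior point of that box lying over $v$ shows that the fiber meets $p+B$. The first point of the fiber above $p+B$ is at least $p+\alpha_ie_i$ for some $i$. Modulo $\Lambda$ we have $p+\alpha_ie_i=\beta_{i-1}e_{i-1}$, so this point lies in $\Gamma^+$. By reflection, the first point below $p+B$ lies in $\Gamma^-$. □

The complement of an up-set $U$ of $B$ is a plane partition in an $\alpha_1\times\alpha_2\times\alpha_3$ box. We call $U$ *self-complementary* if, for all $x\in B$,
$$x\in U\iff\alpha-\omega-x\notin U.$$
MacMahon's formula for the number of plane partitions in an $a\times b\times c$ box is
$$M(a,b,c)=\prod_{i=1}^a\prod_{j=1}^b\frac{i+j+c-1}{i+j-1}.$$
Stanley [23] proved that a $2a\times2b\times2c$ box contains exactly $M(a,b,c)^2$ self-complementary ones.

**Theorem 8** *The extreme fill-in functions of $G_q$ are in bijection with the self-complementary up-sets $U\subseteq B$ that contain no $x,x',x''$, not necessarily distinct, whose sum is strictly below one of*
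$$(2\alpha_1,\ \alpha_2,\ \alpha_3-\beta_3),\qquad(\alpha_1-\beta_1,\ 2\alpha_2,\ \alpha_3),\qquad(\alpha_1,\ \alpha_2-\beta_2,\ 2\alpha_3).\tag{7}$$
*Their number $N_q$ is at most $M(\alpha_1/2,\alpha_2/2,\alpha_3/2)^2$, with equality if and only if $P$ is balanced.*

**Proof.** Given a stepped $V$, let $E$ be the set of points of $\Gamma$ on or above its graph. Then $E$ is $\Lambda$-periodic and contains $0$. Condition (1) says that $E$ is an up-set. The point $\rho$ lies over the class of $r$ at height $1-1/q$, so (2) says that
$$X\in E\iff\rho-X\notin E.$$

Conversely, a set $E$ with these properties contains $\Gamma^+$ and misses $\Gamma^-$, which contains $-\omega$. The lowest points of its fibers therefore form the graph of a stepped function. By Proposition 7, these sets are exactly
$$E=\Gamma^+\cup(p+U+\Lambda)$$
with $U$ a self-complementary up-set of $B$.

Condition (3) fails exactly when $X+X'+X''\le\rho+\lambda$ for some $X,X',X''\in E$ and $\lambda\in\Lambda$. None of the three points can lie in $\Gamma^+$. Indeed, $X\in\Gamma^+$ would give $X+X'\in E$ and then $\rho-X''\in E$. So we may take all three in $p+U$. By (5), the failure then reads $x+x'+x''<\eta(m)$ with $x,x',x''\in U$ and $|m|=4$. By (6), $m$ is a permutation of $(2,1,1)$, which gives (7). Proposition 6 completes the bijection.

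If $P$ is balanced, each vector in (7) has a nonpositive coordinate, so no $U$ is excluded. If, say, $\beta_3<\alpha_3$, then $U=\{x\in B:x_1\ge\alpha_1/2\}$ is excluded by $x=x'=x''=(\alpha_1/2,0,0)$. □

The function constructed in [12, Theorem 52] corresponds to the half box $U=\{x\in B:x_2\ge\alpha_2/2\}$.

## 4 Almost every symmetric tiling gives an extreme inequality

Each ratio $\beta_i/\alpha_i$ can be arbitrarily small, and then (7) imposes a large number of restrictions. We show that they are nevertheless almost always satisfied. The main tool is the four functions theorem.

**Theorem 9 ([1])** *Let $F_1,\dots,F_4$ be nonnegative, finitely supported functions on a distributive lattice. If $F_1(x)F_2(y)\le F_3(x\vee y)F_4(x\wedge y)$ for all $x,y$, then*
$$\Big(\sum F_1\Big)\Big(\sum F_2\Big)\le\Big(\sum F_3\Big)\Big(\sum F_4\Big).$$
*In particular, finite subsets $\mathcal A,\mathcal B$ satisfy $|\mathcal A||\mathcal B|\le|\mathcal A\vee\mathcal B||\mathcal A\wedge\mathcal B|$.*

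For $x\in B$, let $\tau(x)$ be the probability that $x$ belongs to an up-set chosen uniformly among *all* up-sets of $B$. The next proposition says that three likely points cannot form a forbidden pattern, even with $\beta_3=0$.

**Proposition 10** *If $x,x',x''\in B$ and $x+x'+x''<(2\alpha_1,\alpha_2,\alpha_3)$, then*
$$\tau(x)\,\big(\tau(x)+\tau(x')-1\big)\le1-\tau(x'').$$
*In particular, one of $\tau(x),\tau(x'),\tau(x'')$ is at most $3/4$.*

**Proof.** Write $y^*=\alpha-\omega-y$ and $o=\alpha_1e_1$. Since $U\mapsto B\setminus U^*$ permutes the up-sets of $B$, we have $\tau(y^*)=1-\tau(y)$ for $y\in B$.

Let $\mathcal F$ be the family of up-sets of $\mathbb Z^3$ that contain $o$, omit $o^*$, and are periodic under
$$\{(m_1\alpha_1,m_2\alpha_2,m_3\alpha_3):m\in\mathbb Z^3,\ |m|=0\}.$$
Put $\sigma(y)=\sum_i\lfloor y_i/\alpha_i\rfloor$. A member of $\mathcal F$ contains all $y$ with $\sigma(y)\ge1$ and none with $\sigma(y)\le-1$. The points with $\sigma(y)=0$ form the periodic translates of $B$, and these translates are pairwise incomparable. So intersecting with $B$ identifies $\mathcal F$ with the up-sets of $B$.

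Set $t=x-o$ and
$$\mathcal A=\{E\in\mathcal F:x\in E\},\qquad\mathcal B=\{E+t:E\in\mathcal F,\ x'\in E,\ x^*\notin E\}.$$
Then $|\mathcal A|=\tau(x)|\mathcal F|$ and $|\mathcal B|\ge(\tau(x)+\tau(x')-1)|\mathcal F|$.

A member of $\mathcal B$ contains $o+t=x$ and $x'+t$. It omits $o^*+t$ and $x^*+t=o^*$. Its intersection with a member of $\mathcal A$ therefore lies in $\mathcal F+t$. Their union lies in $\mathcal F$, and it contains $(x'')^*$ because $x'+t\le(x'')^*$. Theorem 9 gives $|\mathcal A||\mathcal B|\le(1-\tau(x''))|\mathcal F|^2$. □

Write an up-set of $B$ as $\{x\in B:x_3\ge h(x_1,x_2)\}$, where $h$ is a weakly decreasing array with entries in $\{0,\dots,\alpha_3\}$. Let $\mu$ be the mean of $h$ over all up-sets.

We call an event *rare* if its probability is at most $Ke^{-\kappa q}$. Here $K,\kappa>0$ may depend on $P$, $f$ and a parameter $\varepsilon$, but not on $q$ or on the entry of $h$ under consideration.

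**Proposition 11** *For every $\varepsilon>0$, the event $\max|h-\mu|>\varepsilon q$ is rare. This holds both for a uniform up-set and for a uniform self-complementary up-set.*

The proof is in the Appendix. We can now prove the main result.

**Theorem 12** *Let $P$ be a type 3 triangle with rational vertices, and let $f$ be a rational point in its interior. There are $K,\kappa>0$ such that, for every admissible $q$, the number $N_q$ of extreme fill-in functions of $G_q$ satisfies*
$$1-Ke^{-\kappa q}\ \le\ \frac{N_q}{M(\alpha_1/2,\,\alpha_2/2,\,\alpha_3/2)^2}\ \le\ 1 .$$

**Proof.** By Theorem 8 and cyclic symmetry, it suffices to show that the first pattern of (7) is rare for a uniform self-complementary $U$. Put $s=\lfloor\beta_3/3\rfloor$ and $\varepsilon=\beta_3/(7q)$, which does not depend on $q$. We may assume that $q$ is large, so that $s\ge2\varepsilon q$.

Outside a rare event, $U$ satisfies $\max|h-\mu|\le\varepsilon q$. Suppose that such a $U$ contains $x,x',x''$ with
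$$x+x'+x''<(2\alpha_1,\alpha_2,\alpha_3-\beta_3).$$
Add $se_3$ to each of the three points. The new points lie in $B$, and their sum is strictly below $(2\alpha_1,\alpha_2,\alpha_3)$.

Since $x\in U$, we have $x_3+s\ge\mu(x_1,x_2)+\varepsilon q$. Proposition 11 for unrestricted up-sets gives $\tau(x+se_3)>3/4$ when $q$ is large. The same holds for the other two points, contradicting Proposition 10. □

We have $M(a,b,c)\ge(1+c/(a+b))^{ab}$, and $|G_q|$ is proportional to $q^2$. So for large $q$, the number $N_q$ is at least exponential in the order of the group.

## 5 $P$ is a quadrilateral

We turn to the second case of Section 2.1 and describe the whole polytope $\mathcal M(G_q)$.

An *alternating sign matrix* is a square matrix with entries $0,\pm1$ whose nonzero entries alternate in sign and sum to $1$ in every row and column. Zeilberger [25] proved that the number of order $n$ is
$$\prod_{j=0}^{n-1}\frac{(3j+1)!}{(n+j)!}.\tag{8}$$
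The *corner sums* of a real $n\times n$ matrix $A$ are $C(x,y)=\sum_{i\le x,\,j\le y}A_{ij}$, for $0\le x,y\le n$. Let $ASM_n$ be the set of matrices for which $C(x,n)=C(n,x)=x$ and every unit step in $x$ or $y$ increases $C$ by an amount in $[0,1]$. Behrend and Knight [7] and Striker [24] proved that the vertices of this polytope are exactly the alternating sign matrices.

For a function $V$ on $G_q$ and integers $0\le x,y\le n$, define
$$C_i(x,y)=q\big(\pi(u)-V(u)\big),\qquad u=xg^{i-1}+(\beta_i+y)g^i\in Q_i.$$

**Proposition 13** *The functions $V$ on $G_q$ satisfying (1), (2) and $V(0)=0$ are in affine bijection with $ASM_n$. The matrix $A$ corresponding to $V$ has corner sums $C_2$, and $C_1,\dots,C_4$ are the corner sums of its four rotations.*

**Proof.** Condition (1) is equivalent to its special cases $v=u+g^i$. Since $\pi$ is linear on $Q_2$ and $\theta_i+\theta_{i+2}=1$, the cases inside $Q_2$ say that the increments of $C_2$ lie in $[0,1]$.

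By Lemma 5, each $C_i$ vanishes when $x=0$ or $y=0$. The relations between the $Q_i$ in Section 2.3, together with (2), give
$$C_4(x,y)=C_2(n-x,n-y)+x+y-C_2(n,n),$$
and show that $C_1(x,y)+C_2(n-y,x)$ is affine. The vanishing of $C_2$ and $C_4$ on the axes yields $C_2(x,n)=C_2(n,x)=x$, so $A\in ASM_n$. Taking mixed second differences in these relations and their cyclic shifts proves the statement about rotations. By Lemma 5, $A$ determines $V$.

For surjectivity, measure areas in the basis $g^1,g^2$. The total area of $S_1,\dots,S_4,Q_1,Q_2$ is
$$\sum_i(n+\beta_i)\beta_{i+1}+2n^2=(n+\beta_1+\beta_3)(n+\beta_2+\beta_4)+n^2=|\det(z^2-z^1,z^4-z^1)|.$$
The integer translates of these six polygons cover the plane, so their interiors are disjoint.

Let $\phi^0(u)=\min_{z\in\mathbb Z^2}\pi(u+z)$, so that $\phi^0(r)=1$. The function $\frac12(\phi^0(u)+1-\phi^0(r-u))$ satisfies (1) and (2) and vanishes at $0$. Given $A\in ASM_n$, redefine this function inside $Q_2$ from the corner sums of $A$, and inside $Q_1$ by (2), and extend periodically. Every step $u\to u+g^i$ either has unchanged values at both ends or lies in a single translate of $Q_1$ or $Q_2$. So (1) continues to hold. □

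**Theorem 14** *Let $P$ be a maximal lattice-free quadrilateral with rational vertices, let $f$ be the intersection of its diagonals, and suppose that $\pi$ is extreme. For admissible $q$, the polytope $\mathcal M(G_q)$ is affinely isomorphic to the set of $A\in ASM_n$ satisfying*
$$C_i(x,y)+C_i(x',y')\le C_i(x+x',\,y+y'+\beta_i)\qquad(i=1,\dots,4)\tag{9}$$
*whenever all arguments lie in $\{0,\dots,n\}$.*

*This set is all of $ASM_n$ if and only if $\min_i\beta_i\ge n-2$. In that case, and in particular when $P$ is balanced, the number of extreme inequalities for $MI(G_q)$ with continuous part $\pi$ is given by (8).*

**Proof.** Let $V$ be as in Proposition 13. Inequality (9) is subadditivity for $u,v,u+v\in Q_i$, so it is necessary.

Suppose that (9) holds and that (3) fails for $u,v,w$. If $u\in S_i$, then $V(u)=\pi(u)$, and (3) follows from (1) and (2). So each of the three points lies in $Q_1$ or $Q_2$ modulo $\mathbb Z^2$. After a cyclic relabeling, we may assume that $u,v\in Q_2$.

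Define a linear map $\ell:\mathbb R^3\to\mathbb R^4$ by
$$\ell(D_1)=(0,1,1,0),\qquad\ell(D_2)=(0,0,1,1),\qquad\ell(\omega)=\mathbf 1=(1,1,1,1).$$
A point of the graph of $V$ over $Q_2$ is $xD_1+(\beta_2+y)D_2-C_2(x,y)\,\omega$, where
$$\max(0,x+y-n)\le C_2(x,y)\le\min(x,y).$$
Its image under $\ell$ therefore lies between $p'=(-n,0,\beta_2,\beta_2)$ and $p'+n\mathbf 1$.

Every integer vector is $\lambda=s(z^2-z^1)+t(z^4-z^1)$ with $s,t\in\mathbb Z$. By (4),
$$\ell(Z^1)=(0,\ n+\beta_1,\ n+\beta_1+\beta_2,\ \beta_2),$$
$$\ell(\lambda,0)=s\,(\beta_3,\ -n-\beta_1,\ -\beta_1,\ n+\beta_3)+t\,(n+\beta_4,\ \beta_4,\ -n-\beta_2,\ -\beta_2).$$
There are two cases.

1. Suppose $w\in Q_2$, and write $u+v+w=z^1-f+\lambda$. The failure of (3) gives $\ell(Z^1)+\ell(\lambda,0)>3p'$. If $s\ge1$, the second coordinate forces $t\ge1$, and then the third fails. If $s\le0$, the fourth coordinate forces $t\le-3$, and then the first fails. So this case cannot occur.

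2. Suppose $w\equiv r-w'$ with $w'\in Q_2$, and write $u+v=w'+\lambda$. Then $V(u)+V(v)<V(w')$, which gives $\ell(\lambda,0)>p'-n\mathbf 1$. If $s\ge1$, the second coordinate forces $t\ge1$, and the third fails. If $s\le-1$, the fourth forces $t\le-2$, and the first fails. Hence $s=0$, and the first and third coordinates give $t\in\{0,-1\}$.

   If $t=0$, then $u,v,u+v\in Q_2$. If $t=-1$, then $Q_2-\lambda=Q_4$, so $u-\lambda$, $v-\lambda$ and their sum lie in $Q_4$. Either way (9) is violated.

This proves the first statement.

If $y=0$ or $y'=0$, then (9) follows from monotonicity. When $\beta_i\ge n-2$, every other instance has $y+y'+\beta_i=n$. Its right side is then $x+x'$, so it holds as well. When $\beta_i\le n-3$, let $C_i$ come from a permutation matrix with ones at $(1,1)$ and $(2,n)$. It violates (9) at $x=y=x'=y'=1$. The count now follows from Lemma 1. □

## 6 Examples

**Example 15** Let $P$ have vertices $(\frac43,-\frac23)$, $(\frac13,\frac43)$, $(-\frac23,\frac13)$, and let $f=(\frac13,\frac13)$. Then $\alpha_i=\beta_i=q$, so $P$ is balanced. For $q=2m$ the group is the square grid $\frac1{6m}\mathbb Z^2/\mathbb Z^2$. It has exactly $M(m,m,m)^2$ extreme fill-in functions. For $m=1,2,3$ these numbers are $4$, $400$ and $960400$.

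**Example 16** Example 44 of [12] displays two extreme liftings for the triangle with vertices $(\frac54,-\frac5{12})$, $(\frac14,\frac54)$, $(-\frac34,\frac14)$ and $f=(\frac12,\frac12)$. Here $\theta=(\frac38,\frac12,\frac18)$. For $q=2m$ we get
$$\alpha=m(2,2,6),\qquad\beta=m(2,1,4),\qquad|G_q|=64m^2,$$
so the triangle is not balanced.

For $m=1$, a self-complementary up-set is determined by $s=h(0,0)$ and $t=h(1,0)$, with $6-s\le t\le s\le6$. There are 16 such pairs. The first pattern of (7) excludes $(6,0)$, and the second excludes nothing. The third excludes the pairs with $2s+t\le11$, namely $(3,3)$, $(4,2)$, $(4,3)$ and $(5,1)$. So there are exactly 11 extreme fill-in functions. As $m$ grows, their number is asymptotic to $M(m,m,3m)^2$.

**Example 17** Let $P$ have vertices $(\frac75,\frac45)$, $(\frac15,\frac75)$, $(-\frac25,\frac15)$, $(\frac45,-\frac25)$, and let $f=(\frac12,\frac12)$. For $q=3n/2$ we get $\alpha_i=\beta_i=n$ and $|G_q|=10n^2$. The minimal liftings form the polytope $ASM_n$. For $n=1,\dots,5$ there are $1,2,7,42,429$ extreme inequalities for $MI(G_q)$ with continuous part $\pi$.

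## 7 Conclusion

For a rational type 3 triangle, the extreme fill-in functions of $G_q$ are counted by self-complementary plane partitions, exactly in the balanced case and asymptotically in all cases. For a balanced rational quadrilateral with extreme $\pi$ and $f$ at the crossing of the diagonals, the extreme liftings on $G_q$ are counted by alternating sign matrices.

We have not proved the analogue of Theorem 12 for unbalanced quadrilaterals, that almost every alternating sign matrix satisfies (9). Our method would need a version of Proposition 11 for these matrices. We have also not counted the liftings of a quadrilateral for other positions of $f$, or the extreme liftings of a triangle that are not fill-in functions.

## Appendix

We prove Proposition 11. For unrestricted plane partitions, the limit shape and finer asymptotics are known [9, 19], and formula (10) below comes from that work. We give a direct argument, because we need to control every entry in the self-complementary case as well.

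Write $(a,b,c)=\alpha$ and $R=a+b+c$. The numbers $a,b,c$ are even and proportional to $q$. Index the array $h$ by $1\le i\le a$ and $1\le j\le b$. There are $O(q^2)$ entries, so it suffices to treat one entry at a time. We may assume that $q$ is large.

Let $\Delta(x)=\prod_{i<j}\max(x_i-x_j,0)$. Then
$$\Delta(x)\Delta(x')\le\Delta(x\vee x')\Delta(x\wedge x').$$
Indeed, for each pair $i<j$, the two new differences lie between the two old ones and have the same sum.

**Step 1: The law of a diagonal.** Let the diagonal $j-i=t$ have entries $\nu_1\ge\dots\ge\nu_k$, and put
$$x_l=\nu_l-l+\tfrac12(k+1-c).$$
Then $x_1>\dots>x_k$ lie in a set $J$ of $c+k$ points with unit spacing, symmetric about $0$.

Extend the part of $h$ on and above this diagonal to the triangle $\{i\ge1,\ j\le b,\ j-i\ge t\}$, using the value $c$ where $j\le0$ and $0$ where $i>a$. The possible fillings are then exactly the Gelfand–Tsetlin patterns whose top row $\bar\nu$ is $\nu$ padded in this way. By Weyl's formula, their number is
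$$\prod_{l<l'}\frac{\bar\nu_l-\bar\nu_{l'}+l'-l}{l'-l}.$$
This is a constant times $\Delta(x)\prod_lw_+(x_l)$. Here $w_+(u)$ is a product of $b-t-k$ factors $|u-y|$, with each $y$ outside the range of $J$ and each factor at most $R$ on $J$.

The part below the diagonal is counted in the same way. So for a uniform $h$,
$$\Pr(x)\ \propto\ \Delta(x)^2\prod_lw(x_l),\tag{10}$$
where $w$ has $s=a+b-2k\ge|t|$ such factors.

**Step 2: Concentration under (10).** Fix $i$. Let $F(x)=\Delta(x)^2\prod_{l\ne i}w(x_l)$ on $J^k$, and let $F=0$ elsewhere. With $\mathbf 1$ the all-ones vector,
$$F(x)F(x')\le F\big((x-\mathbf 1)\vee x'\big)\,F\big(x\wedge(x'+\mathbf 1)\big).$$
For $\Delta$, this follows from the inequality above and translation invariance. For the other factors it follows from the log-concavity of $w$ on $J$, since the two new coordinates lie between $x_l$ and $x'_l$ and have the same sum.

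If $x_i=u+1$ and $x'_i=u-1$, both new vectors have $i$th coordinate $u$. Apply Theorem 9 in the variables $x-\mathbf 1$ and $x'$. It shows that $\Pr(x_i=u)/w(u)$ is log-concave in $u$. Since $w(u-1)w(u+1)\le e^{-s/R^2}w(u)^2$ at interior points of $J$,
$$\Pr(x_i=u-1)\Pr(x_i=u+1)\le e^{-s/R^2}\Pr(x_i=u)^2.$$
The support of $x_i$ has no gaps. So a value at distance $d$ from a mode has probability at most
$$\exp\!\big(-s\,d(d-1)/(2R^2)\big).\tag{11}$$

**Step 3: Unrestricted up-sets.** Let $g=\lfloor\gamma q\rfloor$ with $\gamma>0$ small. We first show that the event $h(2g,2g)<c$ is rare.

The array $h$ is determined by $\min(h,c-1)$ and the Young diagram $\{h=c\}$. If $h(2g,2g)<c$, this diagram is determined by its first $2g$ rows and its first $2g$ columns. Hence
$$\Pr\big(h(2g,2g)<c\big)\le\binom R{2g}^2\frac{M(a,b,c-1)}{M(a,b,c)}\le\Big(\frac{eR}{2g}\Big)^{4g}e^{-ab/R}.$$
This is exponentially small in $q$ if $\gamma$ is small enough.

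If $|t|\ge g$, then (11) applies with $s\ge g$. If $|t|<g$, the first $g$ entries of the diagonal equal $c$ outside a rare event. Conditional on these values, the remaining entries have a law of the form (10) on a shorter range, with $2g$ additional factors in $w$. So (11) again applies with $s\ge g$.

Thus, for every $\varepsilon>0$, it is rare for an entry to be farther than $\varepsilon q$ from a fixed center. The entries are $O(q)$, so we may take the mean as the center.

**Step 4: The middle diagonal.** Take $t=(b-a)/2$. Then $k=\min(a,b)=2m$ is even, and $J$ consists of half-integers. Complementation exchanges the two sides of this diagonal and replaces the set $\{x_l\}$ by its negative. So we may take $w(u)=w_+(u)w_+(-u)$.

For $e=0,1,2$, let $Y^e$ be a random sequence $y_1>\dots>y_m>0$ in $J$ with law proportional to
$$\Delta(y_1^2,\dots,y_m^2)^2\prod_ly_l^{\,e}\,w(y_l).$$
A self-complementary array is specified by a symmetric middle diagonal $\{\pm y_l\}$ and an arbitrary filling above it. By Step 1, the positive half of its middle diagonal has the law of $Y^1$.

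We use three facts about these sequences. The first is the even–odd decomposition of Forrester [14] and of Edelman and La Croix [13].

*(a) Under (10), the multiset $\{|x_l|\}$ has the law of the union of independent copies of $Y^0$ and $Y^2$.*

To see this, take indeterminates $\psi(u)=\psi(-u)$. The Cauchy–Binet formula gives
$$\sum_x\Delta(x)^2\prod_l(w\psi)(x_l)=\det\Big(\sum_{u\in J}u^{i+j}(w\psi)(u)\Big)_{0\le i,j<2m}.$$
The odd moments vanish, so the determinant splits into an even block and an odd block. Apply Cauchy–Binet to each block and normalize at $\psi=1$. This gives
$$\mathbb E\prod_l\psi(x_l)=\mathbb E\prod_l\psi(Y^0_l)\cdot\mathbb E\prod_l\psi(Y^2_l),$$
which is (a).

*(b) In the stochastic order, $Y^0_i\le Y^1_i\le Y^2_i$.*

*(c) In the stochastic order, $Y^2_{i+1}\le Y^0_i$ for $i<m$.*

Both follow from Holley's criterion [18], which we use in the following form. Consider two laws proportional to $\Delta(y^2)^2\prod w_1(y_l)$ and $\Delta(y^2)^2\prod w_2(y_l)$, where $w_1(u)w_2(u')\le w_1(u')w_2(u)$ for $u>u'$. Then every increasing event is at least as likely under the second law. This is Theorem 9 with $F_1,F_4$ equal to the first law and $F_2,F_3$ equal to the second, after restricting $F_1$ and $F_3$ to the event.

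Fact (b) is immediate. For (c), condition on $Y^2_1=v$ and on $Y^0_m=v'$. The remaining $m-1$ points have the weights
$$w_1(u)=u^2\max(v^2-u^2,0)^2\,w(u),\qquad w_2(u)=\max(u^2-v'^2,0)^2\,w(u).$$
The criterion applies because $(u^2-v'^2)/u$ increases and $v^2-u^2$ decreases for $u>0$.

Now let $\xi_i$ be the mean of $x_i$ under (10), so that $\xi_{k+1-i}=-\xi_i$. By Step 3, outside a rare event, the $(2i-1)$th and $2i$th largest of the $|x_l|$ are both within $\varepsilon q$ of $\xi_i$, for every $i\le m$.

Let $\delta=\Pr(Y^1_i>\xi_i+\varepsilon q)$. By (b) and (c), each of $Y^2_i$ and, if $i>1$, $Y^0_{i-1}$ exceeds $\xi_i+\varepsilon q$ with probability at least $\delta$. By (a), with probability at least $\delta^2$, at least $2i-1$ of the $|x_l|$ exceed this value. So $\delta$ is exponentially small.

Similarly, let $\delta=\Pr(Y^1_i<\xi_i-\varepsilon q)$. Each of $Y^0_i$ and, if $i<m$, $Y^2_{i+1}$ is below $\xi_i-\varepsilon q$ with probability at least $\delta$. With probability at least $\delta^2$, at most $2i-1$ of the $|x_l|$ reach this value. So this $\delta$ is exponentially small too. The proposition therefore holds on the middle diagonal of a self-complementary array.

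**Step 5: The other entries.** Given the middle diagonal $\nu$, the part of $h$ on and above it is uniform on the same set $\Omega(\nu)$ in both models.

Suppose that $\nu\le\nu'+d$ for an integer $d\ge0$. If $h\in\Omega(\nu)$ and $h'\in\Omega(\nu')$, then
$$(h-d)\vee h'\in\Omega(\nu'),\qquad h\wedge(h'+d)\in\Omega(\nu).$$
Apply Theorem 9 to the sets $\{h-d:h\in\Omega(\nu),\ h(i,j)\ge u\}$ and $\Omega(\nu')$. It gives
$$\Pr\big(h(i,j)\ge u\mid\nu\big)\le\Pr\big(h(i,j)\ge u-d\mid\nu'\big).\tag{12}$$

By Steps 3 and 4, outside a rare event, independent middle diagonals drawn from the two models differ by at most $d=\lceil2\varepsilon q\rceil$ in every entry. Use (12) in both directions and average over the two diagonals. Together with Step 3, this shows that the event $|h(i,j)-\mu(i,j)|>\varepsilon q+d$ is rare in the self-complementary model, for every entry above the middle diagonal. The entries below it follow by complementation. Since $\varepsilon$ is arbitrary, Proposition 11 is proved. □
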